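\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{THEO}{Theorem}
\newtheorem{LEMM}{Lemma}
\newtheorem*{REMA}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\xhat}{\widehat{\mathbf{x}}}
\newcommand{\xW}{\widehat{\mathbf{x}}_{\mathrm{W}}}

\begin{document}

\title{A Short Proof of the Asymptotic $\ell_\infty$-Norm Optimality
of Wiener Filters for Gaussian Mixture Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a signal $\bx\in\mathbb{R}^N$ with independent and identically
distributed (i.i.d.) Gaussian mixture entries is observed in white Gaussian
noise. A theorem of Tan, Baron, and Dai states that the Wiener filter matched to
the component of largest variance is asymptotically optimal for
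$\ell_\infty$-norm error: the ratio of its mean error to the least possible mean
error tends to one as $N\to\infty$. We give a short, self-contained proof. It
compares the error distribution of the filter directly with that of an arbitrary
estimator, so the growth rate of a Gaussian maximum is never needed. The same
comparison shows that, in every dimension, the mean error of the filter exceeds
the minimum by at most an explicit constant independent of $N$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Gaussian mixtures are a common model for signals whose entries come from several
populations, such as the zero and nonzero entries of a sparse vector. When one
badly estimated entry can spoil a reconstruction, the natural measure of quality
is the $\ell_\infty$-norm error. This error couples all the entries, which makes
the best estimator hard to describe. Nevertheless, Tan, Baron, and
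Dai~\cite{TBD2014} found that a fixed affine function, applied to each noisy
entry, is asymptotically as good as any estimator. The purpose of this note is
to derive their theorem from two elementary properties of the scalar Gaussian
density.

\subsection{Problem setting}

The entries of $\bx\in\mathbb{R}^N$ are i.i.d. with the \emph{Gaussian mixture}
distribution
\begin{equation}
x_i\sim\sum_{k=1}^K s_k\,\mathcal{N}(\mu_k,\sigma_k^2),
\qquad s_k>0,\qquad \sum_{k=1}^K s_k=1,
\label{eq:GM}
\end{equation}
whose parameters do not depend on $N$. Let $m$ be any index that maximizes
$\sigma_k^2$. We assume that $\sigma_m^2>0$, and allow the other variances to be
zero. The model thus includes the \emph{Bernoulli-Gaussian} distribution
\begin{equation}
x_i\sim s\,\mathcal{N}(\mu_x,\sigma_x^2)+(1-s)\,\delta_0,
\qquad 0<s<1,\qquad \sigma_x^2>0,
\label{eq:BG}
\end{equation}
where $\delta_0=\mathcal{N}(0,0)$ is the unit mass at zero. The signal is
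observed through \emph{parallel Gaussian channels},
\begin{equation}
\br=\bx+\bz,
\label{eq:channel}
\end{equation}
where $\bz$ is independent of $\bx$ and has i.i.d. $\mathcal{N}(0,\sigma_z^2)$
entries, with $\sigma_z^2>0$ fixed.

An \emph{estimator} is any measurable function $\xhat=\xhat(\br)$ with values in
$\mathbb{R}^N$; it need not act entry by entry. We write
\[
R_N(\xhat)=E\left[\|\bx-\xhat\|_\infty\right]
=E\Big[\max_{1\le i\le N}|x_i-\widehat{x}_i|\Big],
\qquad
R_N^*=\inf_{\xhat}R_N(\xhat).
\]
Thus $R_N^*$ is the mean error of the optimal estimator, which is denoted by
$\xhat_{\ell_\infty}$ in~\cite{TBD2014}.

\subsection{Related work}

The asymptotic optimality theorem is due to Tan, Baron, and Dai~\cite{TBD2014},
who had treated zero-mean mixtures along similar lines in~\cite{TBD2013}. We know
of no other proof. Their argument restricts the signal to a typical set and uses
Gnedenko's theorem on Gaussian maxima~\cite{Gnedenko1943} to evaluate the largest
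error within each mixture component. It then passes from limits in probability
to limits of conditional expectations, invokes Sherman's optimality theorem for
Gaussian inputs~\cite{Sherman1958}, and handles atypical signals by cases. We
keep two of their ideas: the calculation showing that component $m$ has the
largest error variance, and the use of the entries from that component alone to
obtain a lower bound.

Our other tools are also classical. Revealing the mixture labels to the
estimator is the genie argument, used for squared error by Fl{\aa}m et
al.~\cite{Flam2011}, among others. Bounding, one coordinate at a time, the
probability that all errors are small is a standard device in sup-norm
estimation; see Korostelev~\cite{Korostelev1993} and
Ga\"iffas~\cite{Gaiffas2005}. The first part of Lemma~\ref{lem} below is the
scalar case of Anderson's inequality~\cite{Anderson1955}, and the second part is
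a standard Gaussian tail inequality. We prove both, and no result of the cited
papers is assumed.

\subsection{Contributions}

The simplification is to make the upper and lower bounds meet at finite $N$. The
lower bound uses only a fraction $s_m$ of the entries, and we compensate for this
loss by a constant shift of the error threshold in the upper bound. The two
bounds then become the same expression, which does not have to be evaluated.
Consequently, the proof needs no extreme value theory, maximal inequality, tail
asymptotics, typical sets, or uniform integrability. It also gives more than the
limit in~\cite{TBD2014}, namely a bound on the excess error that is uniform
in $N$.

Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them,
and Section~\ref{sec:conclusion} discusses their scope.

\section{Main Results}
\label{sec:main}

If every entry of $\bx$ came from component $m$, then $E[\bx|\br]$ would be the
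\emph{Wiener filter}
\begin{equation}
\xW=a(\br-\mu_m)+\mu_m,
\qquad
a=\frac{\sigma_m^2}{\sigma_m^2+\sigma_z^2},
\label{eq:wiener}
\end{equation}
where scalars are added entrywise. Its error variance per entry would be
\begin{equation}
\tau^2=(1-a)^2\sigma_m^2+a^2\sigma_z^2
=\frac{\sigma_m^2\sigma_z^2}{\sigma_m^2+\sigma_z^2}>0.
\label{eq:tau}
\end{equation}
We apply this same filter to the whole mixture, starting with the sparse case.

\begin{THEO}
\label{thm:BG}
For the Bernoulli-Gaussian input~\eqref{eq:BG} and the
channels~\eqref{eq:channel}, the filter~\eqref{eq:wiener} with
$(\mu_m,\sigma_m^2)=(\mu_x,\sigma_x^2)$ satisfies
\[
\lim_{N\to\infty}\frac{R_N(\xW)}{R_N^*}=1.
\]
\end{THEO}

The general statement allows arbitrary means, as well as ties for the largest
variance.

\begin{THEO}
\label{thm:GM}
For the Gaussian mixture input~\eqref{eq:GM} and the
channels~\eqref{eq:channel}, define
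\[
b=(1-a)\max_k|\mu_k-\mu_m|,
\qquad
c=\tau\sqrt{2\ln(1/s_m)}.
\]
Then, for every $N\ge1$, the filter~\eqref{eq:wiener} satisfies
\begin{equation}
R_N^*\le R_N(\xW)\le R_N^*+b+c.
\label{eq:gap}
\end{equation}
Moreover, $R_N^*\to\infty$, and hence
\begin{equation}
\lim_{N\to\infty}\frac{R_N(\xW)}{R_N^*}=1.
\label{eq:ratio}
\end{equation}
\end{THEO}

Theorem~\ref{thm:BG} and the limit~\eqref{eq:ratio} are Theorems~1 and~2
of~\cite{TBD2014}. In~\eqref{eq:gap}, the constant $b$ covers the bias of the
filter on the other components, and $c$ is a shift that reduces the Gaussian tail
to at most $s_m$ times its value. For $K=1$ both constants vanish, and we recover
the exact optimality of the Wiener filter for Gaussian inputs.

\begin{REMA}
The argument in~\cite{TBD2014} proceeds by locating the largest error: if
$\sigma_k^2<\sigma_m^2$ for all $k\ne m$, then with probability tending to one,
the largest absolute error of $\xW$ occurs at an entry drawn from component $m$.
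Our proofs of the theorems do not use this fact. For completeness, it is derived
in Section~\ref{sec:remark}.
\end{REMA}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:BG}}

This is Theorem~\ref{thm:GM}, proved next, for the two components
$\mathcal{N}(\mu_x,\sigma_x^2)$ and $\mathcal{N}(0,0)$. \qed

\subsection{Proof of Theorem~\ref{thm:GM}}

{\bf Error patterns:}
Let $k_i$ be the label of the component from which $x_i$ is drawn, and put
$\bk=(k_1,\ldots,k_N)$ and $\mathcal{I}=\{i:k_i=m\}$. The error $\be=\bx-\xW$ has
the i.i.d. entries
\[
e_i=(1-a)(x_i-\mu_m)-az_i.
\]
Given $k_i=k$,
\begin{equation}
e_i\sim\mathcal{N}\big((1-a)(\mu_k-\mu_m),\ (1-a)^2\sigma_k^2+a^2\sigma_z^2\big).
\label{eq:pattern}
\end{equation}
This distribution has mean in $[-b,b]$ and variance at most $\tau^2$, and for
$k=m$ it is $\mathcal{N}(0,\tau^2)$. We use the following two facts, proved in
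Section~\ref{sec:lemma}.

\begin{LEMM}
\label{lem}
Let $g\sim\mathcal{N}(0,\tau^2)$ and $q(t)=\Pr(|g|>t)$. For all $t,h\ge0$ and
$v\in\mathbb{R}$,
\[
\text{(i)}\quad \Pr(|g-v|\le t)\le 1-q(t),
\qquad\qquad
\text{(ii)}\quad q(t+h)\le \exp\Big(-\frac{h^2}{2\tau^2}\Big)\,q(t).
\]
\end{LEMM}

{\bf Error of the Wiener filter:}
Fix $t\ge0$. Given its label, $e_i$ is distributed as $\beta+\lambda g$ for some
constants $|\beta|\le b$ and $0\le\lambda\le1$. Since
$|\beta+\lambda g|\le b+|g|$, Lemma~\ref{lem}(ii) and the choice of $c$ give
\[
\Pr(|e_i|>t+b+c)\le q(t+c)\le s_m\,q(t).
\]
The $e_i$ are independent, so
\begin{equation}
\Pr\big(\|\be\|_\infty\le t+b+c\big)\ \ge\ \big(1-s_m\,q(t)\big)^N.
\label{eq:upper}
\end{equation}

{\bf Error of an arbitrary estimator:}
Given $\bk$, the pairs $(e_i,r_i)$ are independent Gaussian vectors, and for
$i\in\mathcal{I}$,
\[
\operatorname{Cov}(e_i,r_i\,|\,\bk)=(1-a)\sigma_m^2-a\sigma_z^2=0.
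\]
Hence, given both $\bk$ and $\br$, the errors $e_i$ with $i\in\mathcal{I}$ are
still i.i.d. $\mathcal{N}(0,\tau^2)$. Any estimator has error
$\bx-\xhat=\be-\bv$, where $\bv=\xhat-\xW$ is a function of $\br$. Discarding the
entries outside $\mathcal{I}$ and applying Lemma~\ref{lem}(i), we get
\[
\Pr\big(\|\bx-\xhat\|_\infty\le t\,\big|\,\bk,\br\big)
\le\prod_{i\in\mathcal{I}}\Pr\big(|e_i-v_i|\le t\,\big|\,\bk,\br\big)
\le\big(1-q(t)\big)^{|\mathcal{I}|}.
\]
Since $|\mathcal{I}|$ is binomial with parameters $N$ and $s_m$, taking
expectations gives
\begin{equation}
\Pr\big(\|\bx-\xhat\|_\infty\le t\big)\ \le\ \big(1-s_m\,q(t)\big)^N.
\label{eq:lower}
\end{equation}

{\bf Optimality of the Wiener filter:}
The right sides of~\eqref{eq:upper} and~\eqref{eq:lower} coincide. Taking
complements and integrating over $t\ge0$, we obtain
\begin{equation}
R_N(\xW)-b-c
\ \le\ E\big[(\|\be\|_\infty-b-c)_+\big]
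\ \le\ \int_0^\infty\Big[1-\big(1-s_m\,q(t)\big)^N\Big]dt
\ \le\ R_N(\xhat),
\label{eq:chain}
\end{equation}
where $u_+=\max(u,0)$. Because $\xhat$ is arbitrary, the last term may be
replaced by $R_N^*$. Also $R_N^*\le R_N(\xW)\le N\,E[|e_1|]<\infty$, so
\eqref{eq:gap} holds. Finally, $q(t)>0$ for every $t$, so the integrand
in~\eqref{eq:chain} increases to $1$ as $N\to\infty$. By monotone convergence the
integral tends to infinity, and therefore so does $R_N^*$.
Dividing~\eqref{eq:gap} by $R_N^*$ proves~\eqref{eq:ratio}. \qed

\subsection{Proof of Lemma~\ref{lem}}
\label{sec:lemma}

Let $\varphi(u)\propto\exp(-u^2/(2\tau^2))$ be the density of $g$.

(i) The function $v\mapsto\int_{v-t}^{v+t}\varphi(u)\,du$ is even. For $v\ge0$
its derivative is $\varphi(v+t)-\varphi(v-t)\le0$, so it is largest at $v=0$.

(ii) For $u\ge0$ we have $(u+h)^2\ge u^2+h^2$, and thus
$\varphi(u+h)\le\exp(-h^2/(2\tau^2))\,\varphi(u)$. Integrate over $u>t$ and
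multiply by two. \qed

\subsection{Proof of the Remark}
\label{sec:remark}

By~\eqref{eq:pattern}, there is a $\rho\in(0,1)$ such that every component
$k\ne m$ has error variance at most $\rho^2\tau^2$. As $t\to\infty$,
Lemma~\ref{lem}(ii) with $h=(t-b)/\rho-t\to\infty$ gives
\[
\Pr(k_i\ne m,\ |e_i|>t)\le q\big((t-b)/\rho\big)=o\big(q(t)\big).
\]
Fix $A>0$, and for $N>A$ define $t_N$ by $q(t_N)=A/N$, so that $t_N\to\infty$. By
the union bound, the probability that $|e_i|>t_N$ for some $i\notin\mathcal{I}$
tends to zero. The probability that $|e_i|\le t_N$ for all $i\in\mathcal{I}$ is
$(1-s_mA/N)^N\le\exp(-s_mA)$. Outside these two events, the largest absolute
error occurs only in $\mathcal{I}$. Let $N\to\infty$ and then $A\to\infty$. \qed

\section{Conclusion}
\label{sec:conclusion}

Inequalities~\eqref{eq:upper} and~\eqref{eq:lower} say that the Wiener filter is
at least as likely to meet the error tolerance $t+b+c$ as any estimator is to
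meet the tolerance $t$. The theorem of Tan, Baron, and Dai follows because the
shift $b+c$ is fixed, while the minimum mean error grows without bound. The proof
of~\eqref{eq:lower} is unchanged if $\bv$ also depends on $\bk$, so the
comparison holds even against estimators that know all the mixture labels.

We have considered parallel Gaussian channels, the setting of both theorems
in~\cite{TBD2014}. That paper also remarks on an extension to linear mixing
systems, which relies on separate decoupling results and is not examined here.

\end{document}
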